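\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs,natbib,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\wt}{\widetilde}
\newcommand{\eop}{\hfill$\Box$}

\begin{document}
\title{Exact Efficiency Bounds for Conditional Independence Testing\\ with a Limited Number of Generator Calls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generator-based tests of conditional independence replace two conditional expectations by averages over $M$ pseudo samples per observation. Shi, Xu, Bergsma and Li (2021) prove validity when $M$ is proportional to the sample size $n$ and the product of the two generator errors is polynomially smaller than $n^{-1/2}$. We find the largest local power that any valid test can have when $M$ is fixed. The efficiency relative to an oracle takes one of four values, which are $1/4$, $1/2$, $3/4$ and $5/6$ for $M=1$. The value is determined by the accuracy of the generators and by how well the nuisance distributions are known in advance. It does not depend on the direction of the alternative. The usual doubly robust statistic is exactly optimal in the first regime and strictly suboptimal in the other three. We then let the test place $\gamma n$ calls sequentially, wherever it likes. When the advance knowledge is no better than $n^{-1/4}$, we obtain the exact efficiency as the value of a convex problem. For a symmetric binary alternative in the first regime it is $\gamma/(\gamma+4)$, so the best use of two calls per observation raises $1/4$ only to $1/3$.
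\end{abstract}

\section{Introduction}

Conditional independence (CI) underlies causal discovery, graphical modeling and variable selection. From $n$ i.i.d.\ copies of $(X,Y,Z)$, we wish to test
\[
\mathcal H_0: X\ind Y\mid Z\qquad\text{versus}\qquad \mathcal H_1: X\not\ind Y\mid Z .
\]
When $Z$ is continuous, no test that is valid under the whole null hypothesis has power \citep{shah}, so some side information is needed. \citet{shi} supply it through two generators, which draw approximately from the laws of $X$ given $Z$ and of $Y$ given $Z$. Their test is built from the products
\begin{equation}\label{eq:shi}
\Big\{h_1(X_i)-\frac1M\sum_{m=1}^M h_1(\wt X_i^{(m)})\Big\}
\Big\{h_2(Y_i)-\frac1M\sum_{m=1}^M h_2(\wt Y_i^{(m)})\Big\},
\end{equation}
where $\wt X_i^{(m)}$ and $\wt Y_i^{(m)}$ are generated at $Z_i$. They prove validity when the generator errors are $O(n^{-\kappa_x})$ and $O(n^{-\kappa_y})$ with $\kappa_x+\kappa_y>1/2$.

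A generator returns a random draw and not an expectation, and each draw has a cost. The theory of \citet{shi} takes $M$ proportional to $n$, which means order $n^2$ calls. Their experiments take $M=100$. This leaves open how much power must be lost when $M$ is fixed, whether \eqref{eq:shi} is the best use of the pseudo samples, and whether the calls could be placed better.

We answer these questions with matching upper and lower bounds, including the constants. Theorem~\ref{thm1} gives the power envelope for every $M$ and every pair of exponents allowed by \citet{shi}. The unavoidable loss of efficiency ranges from about $2/M$ down to about $1/(2M^2)$. Theorem~\ref{thm2} gives the envelope over all sequential ways of spending $\gamma n$ calls. Corollary~\ref{cor} applies both theorems to tests that, like that of \citet{shi}, must be valid without knowing the exponents. If the nuisance distributions are known only to a rate slower than $n^{-1/4}$, then no such test makes better use of the same pseudo samples than \eqref{eq:shi}. In that case $o(n)$ calls guarantee no power, and $O(n)$ calls never guarantee oracle power.

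Section~\ref{sec:lit} discusses earlier work. Section~\ref{sec:proc} sets up the problem and describes the tests. Section~\ref{sec:theory} states the bounds, Section~\ref{sec:num} evaluates them, and Section~\ref{sec:dis} discusses their scope. All proofs are in the Appendix.

\section{Literature review on generator-based tests and their limits}\label{sec:lit}

Two lines of work are relevant. The first constructs tests from pseudo samples and analyzes those particular tests. The second proves optimality, but does not charge for access to the nuisance distributions. To our knowledge, neither gives a lower bound in terms of the number of generator calls.

\subsection{Generator-based tests}

The conditional randomization test \citep{candes} resamples $X$ from its known conditional law, and \citet{bellot} learn that law with a generative network. \citet{shi} add a second generator to obtain double robustness. \citet{zhang24} develop a kernel version that is consistent against all alternatives, and \citet{zhang26} extend it to random objects. The last three papers all center both variables by Monte Carlo averages, as in \eqref{eq:shi}.

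Each centering multiplies the variance by $1+1/M$. This factor is familiar from simulated moments \citep{mcfadden} and from matched case-control studies \citep{ury}. It describes one statistic, however, and the next example shows that it need not be a limit of the problem.

\begin{example}\label{ex1}
Let $X,Y\in\{-1,1\}$, let both generators be exact, and let $M=1$. Consider the alternative in which, given $Z$, the variables $X$ and $Y$ are fair signs with a small correlation $\rho$. The product $(X-\wt X)(Y-\wt Y)$ has mean $\rho$ and variance about $4$, so its efficiency is $1/4$.

Now let $\psi$ be $XY$ minus the average of the six pairwise products of $X,\wt X,Y,\wt Y$. Under every null distribution,
\[
\E\psi=-\tfrac16\,\E\{\E(X\mid Z)-\E(Y\mid Z)\}^2\le0 ,
\]
so rejecting for a large average of $\psi$ is valid. Under the alternative, $\psi$ has mean $5\rho/6$ and variance about $5/6$. Its efficiency is $5/6$.
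\end{example}

The products $X\wt X$ and $Y\wt Y$ detect unmodeled variation in the conditional means. Their use is related to score tests for neglected heterogeneity \citep{chesher}.

\subsection{Lower bounds and optimality}

\citet{neykov} find minimax rates for CI testing under smoothness. \citet{kr} find most powerful tests when the law of $X$ given $Z$ is known, and \citet{niu} establish local optimality of the generalized covariance measure. The closest lower bounds are the structure-agnostic ones of \citet{bkw}. They show that the product of two nuisance errors is unavoidable when estimating an expected conditional covariance. Their nuisance estimates are fully known functions, and their bounds hold up to constant factors.

We borrow from that work, and from \citet{robins}, the device of hiding correlated random signs on a fine partition of the space of $Z$. In our problem the product of the errors is negligible and the rate is always $n^{-1/2}$. The question is therefore the constant, and the signs must be hidden from a test that can probe them through the generators.

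\section{New generator-based testing procedures}\label{sec:proc}

\subsection{Setting}

The variables take values in Euclidean spaces of any dimensions. A \emph{configuration} is a law of $(X,Y,Z)$ together with two Markov kernels $\wt P_z$ and $\wt Q_z$, the generators. A call at $z$ returns a fresh draw from one of them. The test has no other access to the generators.

Write $P_z,Q_z$ for the true conditional laws of $X,Y$, and put $d(P,P')=\{\E\, d_{\rm TV}^2(P_Z,P'_Z)\}^{1/2}$. A pair $\kappa=(\kappa_x,\kappa_y)\in(0,1/2)^2$ is \emph{admissible} if $\kappa_x+\kappa_y>1/2$. The condition of \citet{shi} is
\begin{equation}\label{eq:G}
d(\wt P,P)=O(n^{-\kappa_x}),\qquad d(\wt Q,Q)=O(n^{-\kappa_y}).
\end{equation}
Fix $\alpha\in(0,1/2)$, and let $z_\alpha$ be the upper $\alpha$ quantile of the standard normal distribution function $\Phi$. A sequence of tests is \emph{$\kappa$-valid} if its rejection probability has upper limit at most $\alpha$ along every sequence of configurations satisfying $\mathcal H_0$ and \eqref{eq:G}.

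To define the alternatives, fix a reference law $R=P_z^0(dx)Q_z^0(dy)\mu(dz)$ with $\mu$ atomless. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(R)$. Let $\E_R$ denote expectation under $R$, with generators $P^0,Q^0$. The directions of conditional dependence form the space
\[
\mathbb S=\{f\in L^2(R):\E_R(f\mid X,Z)=\E_R(f\mid Y,Z)=0\}.
\]
Fix a bounded $g\in\mathbb S$ with $\|g\|=1$ and constants $h,\nu>0$, and put $\rho=hn^{-1/2}$. A \emph{local alternative} is a sequence of configurations satisfying \eqref{eq:G} in which $Z\sim\mu$,
\begin{equation}\label{eq:alt}
d(P,P^0)+d(Q,Q^0)=O(n^{-\nu}),\qquad
\mathrm{Law}(X,Y,Z)=P_z(dx)Q_z(dy)\mu(dz)+\rho\, gR+o(\rho),
\end{equation}
with the remainder measured in total variation.

The test may know $R,g,h,\nu$ and $\kappa$. The exponent $\nu$ measures how well the nuisance distributions are known without calling the generators, for instance from a simple pilot model. This knowledge concerns power only. Validity is required even when the reference is entirely wrong.

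The \emph{guaranteed power} of a sequence of tests is the infimum, over local alternatives, of the lower limit of its power. The \emph{envelope} is the supremum of the guaranteed power over $\kappa$-valid tests. An oracle testing $R$ against $(1+\rho g)R$ has limiting power $\Phi(h-z_\alpha)$. We therefore say that the \emph{efficiency} is $e$ when the envelope is $\Phi(h\sqrt e-z_\alpha)$.

The answers depend on the indicators
\begin{equation}\label{eq:I}
I_x=\mathbb I(\kappa_x+\bar\nu>1/2),\qquad I_y=\mathbb I(\kappa_y+\bar\nu>1/2),\qquad \bar\nu=\min(\nu,1/4).
\end{equation}
We call a generator \emph{precise} if its indicator is one. The cap at $1/4$ arises because a fixed number of pseudo samples per observation can verify the reference only to accuracy $n^{-1/4}$.

\subsection{Test statistics for the balanced design}

In the \emph{balanced design}, which is that of \citet{shi}, each generator is called $M\ge1$ times at each $Z_i$.

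Call $f\in\mathbb S$ \emph{regular} if $f=a(x,z)^\top b(y,z)$ for bounded vector-valued functions $a,b$ that have mean zero and equal covariance matrices under $P_z^0$ and $Q_z^0$, for every $z$. Regular functions are dense in $\mathbb S$ (Lemma~\ref{lem:dense}). Take a regular $f$ close to $g$ with $\|f\|=1$.

For one observation, let $a_0=a(X,Z)$ and $a_j=a(\wt X^{(j)},Z)$ for $j=1,\dots,M$. Let $\bar a$ be the average of all $M+1$ vectors, and define $b_k$ and $\bar b$ likewise. Our statistic is
\begin{equation}\label{eq:psi}
\psi=a_0^\top b_0-\omega,
\end{equation}
with $\omega$ from Table~\ref{tab1}. In row 1, $\psi=(a_0-\bar a)^\top(b_0-\bar b)$, and the centering by the reference cancels. For scalar transformations this is a constant multiple of \eqref{eq:shi}. Row 4 generalizes Example~\ref{ex1}, and is the only row that uses the equality of the covariance matrices.

\begin{table}[t]
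\centering\small
\begin{tabular}{clll}\toprule
Row&Regime&$\omega$&$e_M$\\\midrule
1&$I_x=I_y=0$&$a_0^\top\bar b+\bar a^\top b_0-\bar a^\top\bar b$&$M^2/(M+1)^2$\\[3pt]
2&$I_x=1,\ I_y=0$&$\bar a^\top b_0$&$M/(M+1)$\\[3pt]
3&$I_x=I_y=1,\ \nu\le1/4$&$\bar a^\top\bar b$&$1-1/(M+1)^2$\\[3pt]
4&$I_x=I_y=1,\ \nu>1/4$&average inner product over all $\binom{2M+2}{2}$&$1-1/\{(M+1)(2M+1)\}$\\
&&pairs from $a_0,\dots,a_M,b_0,\dots,b_M$&\\\bottomrule
\end{tabular}
\caption{The four regimes. For $I_x=0$ and $I_y=1$, exchange $X$ and $Y$ in row 2.}\label{tab1}
\end{table}

\subsection{A test statistic with unequal allocation}

In a \emph{sequential design} the test makes at most $\gamma n$ calls in total, for a fixed $\gamma>0$. It chooses the generator and the point $z$ of each call from the data and all earlier responses. The point need not be one of the $Z_i$.

For $f\in L^2(R)$, let $\sigma_X=\{\E_R(f^2\mid Y,Z)\}^{1/2}$ and $\sigma_Y=\{\E_R(f^2\mid X,Z)\}^{1/2}$, and define
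\[
\|f\|_X=\E_R\sigma_X,\qquad \|f\|_Y=\E_R\sigma_Y,\qquad
\mathcal N(f)=(1-I_y)\|f\|_X+(1-I_x)\|f\|_Y .
\]
Take a regular $f$ with $\|f\|=1$ and a small $\varepsilon>0$. Following the principle of Neyman allocation, put
\[
\lambda_X=c(\sigma_X+\varepsilon),\qquad \lambda_Y=c(\sigma_Y+\varepsilon),\qquad
c=\frac{\gamma-3\varepsilon}{\mathcal N(f)+2\varepsilon},\qquad J=\lceil\varepsilon^{-2}\rceil .
\]
For one observation, form three terms from independent calls at $Z$.
\begin{itemize}
\item Call the generator of $X$ a $\mathrm{Poisson}(\lambda_X)$ number of times, and set $F_X=\lambda_X^{-1}\sum_jf(\wt X^{(j)},Y,Z)$.
\item Define $F_Y$ symmetrically.
\item With probability $J^{-3/2}$, call each generator $J$ times and set $F_{XY}=J^{-1/2}\sum_{j,k}f(\wt X^{(j)},\wt Y^{(k)},Z)$. Otherwise set $F_{XY}=0$.
\end{itemize}
The statistic is
\begin{equation}\label{eq:psiseq}
\psi=f(X,Y,Z)-(1-I_y)F_X-(1-I_x)F_Y+(1-I_x-I_y)F_{XY}.
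\end{equation}
Terms with coefficient zero are not computed.

\subsection{Calibration}

A statistic that relies on a precise generator can be biased when the reference is wrong. Algorithm~\ref{alg} therefore checks the reference before rejecting. Put $r_x=n^{-\min(\bar\nu,\kappa_x)}$ and $r_y=n^{-\min(\bar\nu,\kappa_y)}$.

\begin{algorithm}[h]
\begin{description}
\item[Step 1:] Compute $\psi_1,\dots,\psi_n$ from \eqref{eq:psi} or \eqref{eq:psiseq}, and their sample variance $\widehat\sigma^2$.
\item[Step 2:] Let $m=\lceil n/\log n\rceil$. With one pseudo sample for each $i\le m$, compute
\[
G_x=m^{-1}\sum_{i\le m}a(X_i,Z_i)^\top a(\wt X_i,Z_i),
\]
and likewise $G_y$. Accept $\mathcal H_0$ if $G_x>r_x^2\log n$ or $G_y>r_y^2\log n$. The balanced design reuses its pseudo samples here. Skip this step if $I_x=I_y=0$.
\item[Step 3:] Otherwise, reject if and only if $n^{-1/2}\sum_i\psi_i>z_\alpha\max(\widehat\sigma,1/4)$.
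\end{description}
\caption{The test. It stops and accepts if a call would exceed the budget.}\label{alg}
\end{algorithm}

\section{Asymptotic theory}\label{sec:theory}

We begin with the balanced design.

\begin{theorem}[Balanced design]\label{thm1}
For every $M\ge1$, admissible $\kappa$, $\nu>0$, and $R,g,h$ as above, the envelope is $\Phi(h\sqrt{e_M}-z_\alpha)$, with $e_M$ given in Table~\ref{tab1}.
\end{theorem}

In each regime there are null distributions that reproduce the part $\omega$ of the signal, so only the residual $\psi$ is evidence against $\mathcal H_0$. In rows 2, 3 and 4, a hidden confounder spreads its effect equally over $M+1$, $(M+1)^2$ and $\binom{2M+2}2$ pairs, one of which is the observed pair. The loss of efficiency is the reciprocal of that number.

Row 2 shows that the pseudo samples of an imprecise generator are useful only for checking the reference. The lower bounds in rows 3 and 4 use exact generators under both hypotheses. They therefore hold for tests that need be valid only when the generators are perfect.

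We next remove the restriction on where the calls are made.

\begin{theorem}[Sequential designs]\label{thm2}
Let $\kappa$ be admissible and $0<\nu\le1/4$. The envelope over all sequential designs with at most $\gamma n$ calls is $\Phi\{h\sqrt{e(\gamma)}-z_\alpha\}$, where
\begin{equation}\label{eq:e}
e(\gamma)=\max_{f\in\mathbb S}\Big\{2\langle f,g\rangle-\|f\|^2-\frac{\mathcal N(f)^2}{\gamma}\Big\}
=\max_{f\in\mathbb S\setminus\{0\}}\frac{\langle f,g\rangle^2}{\|f\|^2+\mathcal N(f)^2/\gamma}.
\end{equation}
\end{theorem}

The statistic \eqref{eq:psiseq} fixes all its calls before seeing any response, and calls only at observed points. Hence nothing is gained by reacting to the responses or by calling elsewhere.

If both generators are precise, then $e(\gamma)=1$, so the loss in row 3 is a cost of the balanced design. Otherwise the loss is intrinsic. Put $k=2-I_x-I_y$. Both $\|f\|_X$ and $\|f\|_Y$ lie between $\E_R|f|$ and $\|f\|$, so for $k\ge1$,
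\begin{equation}\label{eq:sandwich}
\frac{\gamma}{\gamma+k^2}\ \le\ e(\gamma)\ \le\ \frac{\gamma}{\gamma+k^2/\|g\|_\infty^2}.
\end{equation}
The left inequality takes $f=g$. The right one uses $|\langle f,g\rangle|\le\min(\|f\|,\|g\|_\infty\E_R|f|)$.

\begin{example}[Binary data]\label{ex2}
For the alternative of Example~\ref{ex1}, $g=xy$, and the two sides of \eqref{eq:sandwich} agree. With no precise generator and the budget $\gamma=2M$ of the balanced design, the efficiency is $M/(M+2)$.
\end{example}

Finally, call a sequence of tests \emph{doubly robust} if it is $\kappa$-valid for every admissible $\kappa$. This is the guarantee stated in Theorem 3 of \citet{shi}.

\begin{corollary}[Unknown exponents]\label{cor}
Restrict attention to doubly robust tests.
\begin{enumerate}
\item[(a)] Let $\nu<1/4$. Whatever the admissible exponents of the alternatives, the efficiency is $M^2/(M+1)^2$ in the balanced design. Over sequential designs it is \eqref{eq:e} with $\mathcal N(f)=\|f\|_X+\|f\|_Y$.
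\item[(b)] Let $\nu\ge1/4$, and let the alternatives have $\kappa_x,\kappa_y>1/4$. In the balanced design, one minus the envelope lies in $[\beta,2\beta]$, where $\beta=\Phi\{z_\alpha-h\sqrt{M/(M+1)}\}$.
\end{enumerate}
\end{corollary}

In case (a), the one-sided test based on \eqref{eq:shi} with bounded $h_1,h_2$ attains the balanced envelope when $g$ is proportional to $\{h_1-\E_R(h_1\mid Z)\}\{h_2-\E_R(h_2\mid Z)\}$. By \eqref{eq:sandwich}, a doubly robust test with $o(n)$ calls has guaranteed power at most $\alpha$, and one with $O(n)$ calls falls short of the oracle.

In case (b), the product statistic is no longer the best doubly robust test once $h$ is large. The better test runs both versions of row 2 and rejects when both reject. This is the intersection--union principle of \citet{berger}.

\section{Numerical illustration}\label{sec:num}

Table~\ref{tab2} evaluates the formulas; no simulation is involved. With $M=100$, the statistic \eqref{eq:shi} has efficiency $0.980$. Row 4 exceeds this with $M=5$. The last line of the table shows how little any allocation can add in the first regime.

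For Corollary~\ref{cor}(b), take $M=1$, $\alpha=0.05$ and $h=6$. The product statistic has limiting type-II error $0.088$. The intersection--union test has the same validity guarantee, uses the same pseudo samples, and has limiting type-II error below $0.010$.

\begin{table}[h]
\centering\small
\begin{tabular}{lcccc}\toprule
&$M=1$&$M=2$&$M=5$&Smallest $M$ with efficiency $\ge0.99$\\\midrule
Row 1&0.250&0.444&0.694&199\\
Row 2&0.500&0.667&0.833&99\\
Row 3&0.750&0.889&0.972&9\\
Row 4&0.833&0.933&0.985&7\\
Sequential, Example~\ref{ex2}&0.333&0.500&0.714&198\\\bottomrule
\end{tabular}
\caption{Optimal efficiencies.}\label{tab2}
\end{table}

\section{Discussion}\label{sec:dis}

With unlimited calls, all admissible exponents lead to the same local power. With a linear budget they do not, and the thresholds \eqref{eq:I} decide which statistic should be used.

Our bounds are envelopes for one bounded direction at a time. They limit omnibus tests too, such as the maximum statistic of \citet{shi}, but we do not claim that an omnibus test attains them. We treat the generators as black boxes that are independent of the test data, so methods that use their weights or choose their input noise are outside the model. Theorem~\ref{thm2} does not cover $\nu>1/4$, and Corollary~\ref{cor}(b) determines the type-II error only within a factor of two.

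\appendix
\section{Proofs}

We first prove three lemmas and describe a reduction common to both lower bounds. We then prove Theorems~\ref{thm1} and~\ref{thm2} and Corollary~\ref{cor}.

\subsection{Auxiliary results}

\begin{lemma}\label{lem:dense}
Regular functions are dense in $\mathbb S$.
\end{lemma}

\noindent\textbf{Proof.}
Take increasing finite partitions of the spaces of $X$ and $Y$ that generate the Borel sets. The conditional expectation of $f\in\mathbb S$ given $Z$ and the cells of $X$ and $Y$ converges to $f$ in $L^2(R)$. It belongs to $\mathbb S$, because $R$ is a product given $Z$.

For fixed partitions, let $A(x,z)$ be the vector of cell indicators, centered under $P_z^0$ and multiplied by the pseudo-inverse square root of its covariance matrix. Define $B(y,z)$ likewise. The conditional expectation equals $A^\top HB$, where $H(z)=\E_R(AfB^\top\mid Z=z)$. Put $\Gamma=HH^\top$ and
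\[
a=\Gamma^{1/4}A,\qquad b=(\Gamma^+)^{1/4}HB .
\]
Then $a^\top b=A^\top HB$, and both vectors have conditional mean zero and covariance $\Gamma^{1/2}$. For each $z$ they take finitely many values. Set both to zero for those $z$ at which some value exceeds a large constant. By dominated convergence, this changes $a^\top b$ arbitrarily little. \eop

\begin{lemma}\label{lem:test}
Let $\psi$ be given by \eqref{eq:psi} or \eqref{eq:psiseq}. Suppose that each generator it treats as precise is precise, and that $\nu>1/4$ if row 4 is used. Then Algorithm~\ref{alg} is $\kappa$-valid. Its power against every local alternative tends to
\[
\Phi\big\{h\,\E_R(\psi g)/(\E_R\psi^2)^{1/2}-z_\alpha\big\}.
\]
\end{lemma}

\noindent\textbf{Proof.}
Let $u(z),\wt u(z)$ be the means of $a$ under $P_z,\wt P_z$, and let $v(z),\wt v(z)$ be the means of $b$ under $Q_z,\wt Q_z$. Write $|\cdot|_2$ for the $L^2$ norm under the law of $Z$. By \eqref{eq:G}, $|u-\wt u|_2=O(n^{-\kappa_x})$ and $|v-\wt v|_2=O(n^{-\kappa_y})$.

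\medskip\noindent\textbf{Step 1. The mean under $\mathcal H_0$.}
Put $\bar u=(u+M\wt u)/(M+1)$, and define $\bar v$ likewise. In rows 1, 2 and 3, $\E(\psi\mid Z)$ equals, respectively,
\[
(u-\bar u)^\top(v-\bar v),\qquad (u-\bar u)^\top v,\qquad (u-\bar u)^\top v+\bar u^\top(v-\bar v).
\]
For \eqref{eq:psiseq} it equals
\[
(u-\wt u)^\top(v-\wt v)+I_x(u-\wt u)^\top\wt v+I_y\wt u^\top(v-\wt v).
\]
If no generator is treated as precise, the Cauchy--Schwarz inequality gives $\E\psi=o(n^{-1/2})$. In the other cases just listed, the same conclusion holds provided that
\begin{equation}\label{eq:small}
|u|_2^2+|\wt u|_2^2=O(r_x^2\log n),\qquad |v|_2^2+|\wt v|_2^2=O(r_y^2\log n).
\end{equation}
Indeed, $I_x=1$ implies $\kappa_x+\min(\bar\nu,\kappa_y)>1/2$, and symmetrically for $I_y$.

In row 4 we have $\kappa_x,\kappa_y>1/4$ and $r_x=r_y=n^{-1/4}$. Under \eqref{eq:small}, replacing $\wt u,\wt v$ by $u,v$ changes $\E\psi$ by $o(n^{-1/2})$. Of the $(M+1)(2M+1)$ pairs, $(M+1)^2$ are mixed, and $M(M+1)/2$ are of each unmixed type. Hence
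\begin{equation}\label{eq:row4}
\E\psi=-\frac{M}{2(2M+1)}\,|u-v|_2^2+o(n^{-1/2}).
\end{equation}

\medskip\noindent\textbf{Step 2. Validity.}
The variable $G_x$ has mean $\E(u^\top\wt u)$ and standard deviation $O\{(\log n/n)^{1/2}\}=o(r_x^2\log n)$. Along a subsequence on which $\E(u^\top\wt u)>2r_x^2\log n$, the test therefore accepts with probability tending to one. The same holds for $G_y$. On the remaining indices, \eqref{eq:small} follows from the identity
\[
|u|_2^2+|\wt u|_2^2=|u-\wt u|_2^2+2\E(u^\top\wt u).
\]
By Step 1, we may thus assume $\limsup\sqrt n\,\E\psi\le0$.

The fourth moment of $\psi$ is bounded over all configurations, since $f$ is bounded and $\lambda_X,\lambda_Y$ are bounded away from zero and infinity. Pass to a subsequence on which $\mathrm{Var}(\psi)\to\sigma^2\ge0$. Then $\widehat\sigma\to\sigma$ in probability, and $n^{-1/2}\sum_i(\psi_i-\E\psi)$ converges in law to $N(0,\sigma^2)$. The upper limit of the rejection probability is at most $\alpha$. Stopping at the budget can only reduce it.

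\medskip\noindent\textbf{Step 3. Power.}
Under a local alternative, $|u|_2+|v|_2=O(n^{-\nu})$. So \eqref{eq:small} holds without the logarithms, and the check in Step 2 of the algorithm passes with probability tending to one. For \eqref{eq:psiseq}, the limiting expected number of calls per observation is at most
\[
c\{\mathcal N(f)+2\varepsilon\}+2J^{-1/2}\le\gamma-\varepsilon .
\]
The check uses $o(n)$ calls, so the budget is respected with probability tending to one.

The first two conditional moments of $\psi$ given $(X,Y,Z)$ are bounded, and are Lipschitz in $(\wt P_Z,\wt Q_Z)$ for total variation. The generators converge to $P^0,Q^0$ in $d$, and the law of the data converges to $R$. Hence $\mathrm{Var}(\psi)\to\E_R\psi^2$, which is at least $1/4$ by the computations in Step 1 of each theorem's proof below.

The conditionally independent part of \eqref{eq:alt} contributes $o(n^{-1/2})$ to $\E\psi$, by Step 1. In \eqref{eq:row4} this uses $\nu>1/4$. The rest of \eqref{eq:alt} contributes $\rho\E_R(\psi g)+o(\rho)$. The central limit theorem completes the proof. \eop

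\medskip
The next lemma uses the martingale central limit theorem \citep[Corollary 3.1 and the remarks following it]{hall}. We need the following case. If the differences of a martingale array are bounded by constants $\delta_n\to0$, and their conditional variances sum to $\sigma^2+o_p(1)$ for a constant $\sigma^2$, then the row sums converge in law to $N(0,\sigma^2)$.

\begin{lemma}\label{lem:mart}
For each $n$, let $\mathbb P_0,\mathbb P_1$ be laws of a finite sequence of observations. Suppose that the conditional likelihood ratio at step $t$ is $1+\Delta_t$, where almost surely
\[
|\Delta_t|\le\delta_n\to0,\qquad \sum_t\E_0(\Delta_t^2\mid\mathrm{past})\le\sigma^2 .
\]
If tests $T_n$ satisfy $\limsup\E_0T_n\le\alpha$, then $\limsup\E_1T_n\le\Phi(\sigma-z_\alpha)$.
\end{lemma}

\noindent\textbf{Proof.}
We may take $\sigma,\delta_n>0$. Append independent signs, with mean $0$ under $\mathbb P_0$ and mean $\delta_n$ under $\mathbb P_1$, until the sum of conditional variances lies in $(\sigma^2-\delta_n^2,\sigma^2]$. The test ignores them.

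Under $\mathbb P_0$, $\sum\Delta_t$ now converges in law to $N(0,\sigma^2)$. Also $\sum\Delta_t^2\to\sigma^2$ in probability, since its difference from the sum of conditional variances has second moment at most $\delta_n^2\sigma^2$. The likelihood ratio $L$ therefore satisfies $\log L\Rightarrow N(-\sigma^2/2,\sigma^2)$. For any $k>0$,
\[
\E_1(1-T_n)+k\E_0T_n\ge\E_0\min(L,k).
\]
With $k=\exp(\sigma z_\alpha-\sigma^2/2)$, the right side tends to $\Phi(z_\alpha-\sigma)+k\alpha$. \eop

\medskip\noindent\textbf{A common reduction.}
Partition the space of $Z$ into finitely many cells, each of $\mu$-measure at most $n^{-3}$. Give each cell its own independent pair of sign vectors $(\xi,\zeta)$. We shall define a null configuration and an alternative configuration, both with $Z\sim\mu$, for every assignment of signs. The constants in \eqref{eq:G} and \eqref{eq:alt} will not depend on the signs.

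Let $\mathbb P_0$ and $\mathbb P_1$ be the two mixtures. Choosing the worst assignment for each $n$ shows that a valid test has $\limsup\E_0T_n\le\alpha$. It also shows that the guaranteed power is at most $\limsup\E_1T_n$.

We may draw each $Z_i$ from $\mu$ conditioned to avoid the cells already occupied. This changes each mixture by at most $1/n$ in total variation. The conditional density of $Z_i$ with respect to $\mu$ is then at most $1+o(1)$, and every observation meets fresh signs.

The constructions contain a large constant $C$, which we send to infinity after $n$. We write $\mathrm{rem}$ for any function whose supremum norm is at most $\rho\{KC^{-2}+o(1)\}$, with $K$ independent of $C$ and $n$. All densities below are taken with respect to the reference and are uniformly $1+o(1)$, so they are positive for large $n$.

\subsection{Proof of Theorem~\ref{thm1}}

Take a regular $f=a^\top b$ with $\|f\|=1$.

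\medskip\noindent\textbf{Step 1. Attainability.}
Under the reference, the $2M+2$ vectors $a_j,b_k$ are conditionally independent and centered, with a common covariance matrix $\Sigma(Z)$. Since $\E_R\,\mathrm{tr}\,\Sigma^2=\|f\|^2=1$, their pairwise inner products are orthonormal.

In each row of Table~\ref{tab1}, the coefficient of $a_0^\top b_0$ in $\psi$ is $e_M$, and the squares of all coefficients sum to $e_M$. Thus
\[
\E_R\psi^2=e_M,\qquad \E_R(\psi g)=e_M\langle f,g\rangle .
\]
Lemma~\ref{lem:test} gives guaranteed power $\Phi(h\sqrt{e_M}\langle f,g\rangle-z_\alpha)$. Let $f\to g$, using Lemma~\ref{lem:dense}.

\medskip\noindent\textbf{Step 2. The form of the mixtures.}
Let $U_0$, $U_1=\dots=U_M$, $V_0$ and $V_1=\dots=V_M$ be small vectors that are linear in the signs of the cell. Under the null, $X$ and $Y$ are conditionally independent with densities $1+U_0^\top a$ and $1+V_0^\top b$. The generators have densities $1+U_1^\top a$ and $1+V_1^\top b$. The signs are uniform, so an observation together with its pseudo samples has mixture density
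\begin{equation}\label{eq:p0}
\ell_0=\E_{\xi,\zeta}\prod_{j=0}^M(1+U_j^\top a_j)\prod_{k=0}^M(1+V_k^\top b_k).
\end{equation}
Terms of odd degree vanish by symmetry.

Under the alternative, $(X,Y)$ has density $(1+\tau\xi^\top a)(1+\tau\zeta^\top b)+\rho g$, and the generators are exact. We take $\tau=Cn^{-\nu}$ if $\nu\le1/4$, and $\tau=0$ otherwise. This satisfies \eqref{eq:alt}. Its mixture density is $\ell_1=\ell^\circ+\rho g+o(\rho)$, where $\ell^\circ$ is \eqref{eq:p0} at $U_j=\tau\xi$ and $V_k=\tau\zeta$. In each regime we now find a null satisfying \eqref{eq:G} for which
\begin{equation}\label{eq:goal}
\ell_0=\ell^\circ+\rho\,\omega+\mathrm{rem}.
\end{equation}

\medskip\noindent\textbf{Step 2.1. Rows 1--3 with $\nu\le1/4$.}
Write $\omega=\sum_{j,k}(p_j+q_k)a_j^\top b_k$, where
\[
\begin{array}{lll}
\text{row 1:}&p_j=\mathbb I(j=0)/(M+1)-(M+1)^{-2},&q_k=\mathbb I(k=0)/(M+1);\\
\text{row 2:}&p_j=0,&q_k=\mathbb I(k=0)/(M+1);\\
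\text{row 3:}&p_j=(M+1)^{-2},&q_k=0.
\end{array}
\]
Set
\[
U_j=\tau\xi+(\rho/\tau)p_j\zeta,\qquad V_k=\tau\zeta+(\rho/\tau)q_k\xi .
\]
A precise generator is then exact. An imprecise one has error $O(\rho/\tau)=O(n^{\nu-1/2})$, which \eqref{eq:G} permits by \eqref{eq:I}.

We have $\E U_jV_k^\top=\rho(p_j+q_k)\mathrm{Id}$, which produces the term $\rho\omega$. The other terms of degree two differ from those of $\ell^\circ$ by $O(\rho^2/\tau^2)$, and $\rho/\tau^2\le hC^{-2}$. The terms of degree at least four differ by $O(\tau^3\cdot\rho/\tau)=o(\rho)$. This proves \eqref{eq:goal}.

\medskip\noindent\textbf{Step 2.2. Row 2 with $\nu>1/4$.}
Here $\ell^\circ=1$ and $\kappa_y\le1/4$. Put $t=Cn^{-1/4}$ and
\[
U_j=\frac{\rho\,\xi}{(M+1)t}\quad(0\le j\le M),\qquad V_0=t\xi,\qquad V_1=\dots=V_M=0 .
\]
The generator of $X$ is exact, and that of $Y$ has error $O(n^{-1/4})$. Expanding \eqref{eq:p0} gives $\ell_0=1+\rho\,\bar a^\top b_0+O(\rho^2/t^2)$, which is \eqref{eq:goal}. Row 1 cannot occur when $\nu>1/4$, because $\max(\kappa_x,\kappa_y)>1/4$.

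\medskip\noindent\textbf{Step 2.3. Row 4.}
Set every $U_j$ and $V_k$ equal to $\{\rho/\binom{2M+2}2\}^{1/2}\xi$. Both generators are exact, and $\ell_0=1+\rho\omega+O(\rho^2)$.

\medskip\noindent\textbf{Step 3. Conclusion.}
By \eqref{eq:goal}, each observation with its pseudo samples contributes
\[
\Delta=\ell_1/\ell_0-1=\rho(g-\omega)+\mathrm{rem}=\rho\{\psi+(g-f)\}+\mathrm{rem}.
\]
The $n$ conditional variances sum to at most $h^2\{\sqrt{e_M}+\|g-f\|+KC^{-2}+o(1)\}^2$. Apply Lemma~\ref{lem:mart}, then let $C\to\infty$ and $f\to g$. \eop

\subsection{Proof of Theorem~\ref{thm2}}

The first objective in \eqref{eq:e} is continuous and strongly concave on $\mathbb S$, so it has a maximizer $f^*$. Optimizing over scalar multiples of $f$ gives the second expression, and shows that
\begin{equation}\label{eq:value}
e(\gamma)=\|f^*\|^2+\mathcal N(f^*)^2/\gamma .
\end{equation}

\medskip\noindent\textbf{Step 1. Attainability.}
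Under the reference, $F_X,F_Y,F_{XY}$ are independent and centered given the observation. Their second moments are $\E_R(\sigma_X^2/\lambda_X)$, $\E_R(\sigma_Y^2/\lambda_Y)$ and $J^{-1/2}$. Hence $\E_R(\psi g)=\langle f,g\rangle$ and
\[
1\le \E_R\psi^2\le1+\mathcal N(f)/c+\varepsilon=1+\mathcal N(f)^2/\gamma+O(\varepsilon).
\]
Apply Lemma~\ref{lem:test}, let $\varepsilon\to0$, and let $f\to f^*/\|f^*\|$.

\medskip\noindent\textbf{Step 2. The least favorable directions.}
Let $\Pi$ be the orthogonal projection onto $\mathbb S$, and put $S=\mathcal N(f^*)/\gamma$. The norms $\|\cdot\|_X$ and $\|\cdot\|_Y$ are continuous on $L^2(R)$. The first-order condition at $f^*$ is therefore
\[
g-f^*=\Pi(s_1+s_2),\qquad s_1\in(1-I_y)S\,\partial\|\cdot\|_X(f^*),\qquad s_2\in(1-I_x)S\,\partial\|\cdot\|_Y(f^*).
\]
A subgradient $s$ of $\|\cdot\|_X$ satisfies $\langle s,f\rangle\le\|f\|_X$ for all $f\in L^2(R)$. Taking $f$ to be $s$ times an indicator depending on $(y,z)$ gives $\E_R(s^2\mid Y,Z)\le1$. Together with \eqref{eq:value}, this yields
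\begin{equation}\label{eq:dual}
\E_R(s_1^2\mid Y,Z)\le S^2,\qquad \E_R(s_2^2\mid X,Z)\le S^2,\qquad
\|g-\Pi(s_1+s_2)\|^2+\gamma S^2=e(\gamma).
\end{equation}
Moreover, $s_1=0$ if $I_y=1$, and $s_2=0$ if $I_x=1$.

\medskip\noindent\textbf{Step 3. A finite expansion.}
Change $s_1$ on a null set so that $\int s_1^2\,dP_z^0\le S^2$ for all $(y,z)$. Truncate it, average it under $P_z^0$ over the sets of a finite partition $E_1,\dots,E_D$ of the space of $X$, and subtract its $P_z^0$-mean. None of these operations increases $\int s_1^2\,dP_z^0$. The first two can be made to change $s_1$ arbitrarily little in $L^2(R)$, and the third leaves $\Pi s_1$ unchanged. Treat $s_2$ symmetrically. The equality in \eqref{eq:dual} then holds up to an arbitrarily small $\eta>0$.

Put $E_{\ge r}=\bigcup_{l\ge r}E_l$ and, with the convention $0/0=0$,
\[
\varphi_r(x,z)=\mathbb I(x\in E_r)-P_z^0(E_r\mid E_{\ge r})\,\mathbb I(x\in E_{\ge r}),\qquad
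\varsigma_r(z)=\int\varphi_r^2\,dP_z^0 .
\]
Under $P_z^0$, the $\varphi_r$ are martingale differences for the filtration $\sigma(E_1,\dots,E_r)$. The martingale expansion of $s_1$ is $s_1=\varphi(x,z)^\top w(y,z)$, where $w_r$ is the value of $s_1$ on $E_r$ minus its mean on $E_{\ge r+1}$. In particular, $w$ is bounded. By orthogonality,
\begin{equation}\label{eq:w}
\sum_r\varsigma_r(z)w_r(y,z)^2\le S^2\qquad\text{for all }y,z .
\end{equation}
By Jensen's inequality, \eqref{eq:w} also holds for $\bar w(z)=\int w\,dQ_z^0$. Symmetrically, write $s_2=\chi(y,z)^\top w'(x,z)$, with variances $\varsigma'_r$ and $\bar w'(z)=\int w'\,dP_z^0$. Then
\[
\Pi(s_1+s_2)=\varphi^\top(w-\bar w)+\chi^\top(w'-\bar w').
\]

\medskip\noindent\textbf{Step 4. The two mixtures.}
Refine the partition of the space of $Z$ so that the bounded functions $\varsigma,\varsigma',\bar w,\bar w'$ vary by at most $1/n$ on each cell. Choose a point $z^*$ in each cell. Let $\tau=Cn^{-\nu}$, so that $\tau\to0$ and $\rho/\tau\to0$. Under both hypotheses the generators have densities
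\[
L_\xi(x,z)=\prod_r\{1+\tau\xi_r\varphi_r(x,z)\},\qquad
L'_\zeta(y,z)=\prod_r\{1+\tau\zeta_r\chi_r(y,z)\}.
\]
These Riesz products integrate to one by the martingale property. Their product form will keep the signs nearly independent, however many calls are made.

Under the alternative, the signs are uniform and $(X,Y)$ has density $L_\xi L'_\zeta+\rho g$. The generators are exact, and \eqref{eq:alt} holds.

Under the null, the signs of a cell have density
\[
1+(\rho/\tau)\{\xi^\top\bar w(z^*)+\zeta^\top\bar w'(z^*)\}
\]
relative to the uniform law. The variables $X$ and $Y$ are conditionally independent, with densities
\[
L_\xi+(\rho/\tau)\zeta^\top(w'-\bar w')-\rho\varphi^\top\bar w,\qquad
L'_\zeta+(\rho/\tau)\xi^\top(w-\bar w)-\rho\chi^\top\bar w' .
\]
If $I_x=1$, then $w'=0$ and the generator of $X$ has error $O(\rho)$. If $I_x=0$, its error is $O(\rho/\tau)=O(n^{-\kappa_x})$. The same applies to $Y$, so \eqref{eq:G} holds.

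\medskip\noindent\textbf{Step 5. The observations.}
We may reveal all $n$ observations, and the test's own randomization, before the first call. For uniform signs, $\E L_\xi=1$ and $\E(\xi L_\xi)=\tau\varphi$, and similarly for $\zeta$. The mixture density of an observation under the alternative is thus $1+\rho g$.

Under the null, expand the product of the three densities in Step 4 and average over uniform signs. The terms containing exactly one perturbation are
\[
\rho(\varphi^\top\bar w+\chi^\top\bar w')+O(\rho/n),\qquad
\rho\chi^\top(w'-\bar w')-\rho\varphi^\top\bar w,\qquad
\rho\varphi^\top(w-\bar w)-\rho\chi^\top\bar w' .
\]
The terms containing more than one are $O(\rho^2/\tau^2)$. So the null mixture density is $1+\rho\Pi(s_1+s_2)+\mathrm{rem}$. Each observation contributes
\begin{equation}\label{eq:obs}
\Delta=\rho\{g-\Pi(s_1+s_2)\}+\mathrm{rem}.
\end{equation}

\medskip\noindent\textbf{Step 6. The calls.}
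Fix any history, and suppose that the next call is to the generator of $X$ at a point $z$. The test's choices depend only on the history, so they cancel from all posterior distributions. Under both hypotheses the posterior factorizes over cells.

Let $\pi$ be the posterior of the signs in the cell of $z$, computed with the same $\tau$ but with $\rho=0$. Every likelihood factor is then of the form $L_\xi$ or $L'_\zeta$. Hence all the signs are independent under $\pi$.

Given the signs, the generators do not depend on the hypothesis. The actual posteriors are therefore proportional to $\Lambda_0\pi$ and $\Lambda_1\pi$, where $\Lambda_0$ and $\Lambda_1$ involve only the prior and the observation in the cell, if there is one. From Step 4, uniformly over histories,
\[
\Lambda_1=1+O(\rho),\qquad \Lambda_0=1+(\rho/\tau)(\xi^\top W+\zeta^\top W')+o(\rho/\tau).
\]
Here $(W,W')=\{w(Y_i,Z_i),w'(X_i,Z_i)\}$ if the cell contains $Z_i$, and $(W,W')=\{\bar w(z^*),\bar w'(z^*)\}$ if it is empty.

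Under hypothesis $j\in\{0,1\}$, the response has predictive density
\[
\frac{\E_\pi(\Lambda_jL_\xi)}{\E_\pi\Lambda_j}=\E_\pi L_\xi+\frac{\mathrm{Cov}_\pi(\Lambda_j,L_\xi)}{\E_\pi\Lambda_j}.
\]
Since $L_\xi=1+\tau\xi^\top\varphi+O(\tau^2)$, independence under $\pi$ shows that the call contributes
\[
\Delta=-\rho\sum_r\mathrm{Var}_\pi(\xi_r)\,W_r\,\varphi_r(x,z)+o(\rho),
\]
again uniformly. The $\varphi_r$ are orthogonal and $\mathrm{Var}_\pi(\xi_r)\le1$. By \eqref{eq:w} and the choice of cells,
\begin{equation}\label{eq:call}
\E_0(\Delta^2\mid\mathrm{past})\le\rho^2\Big\{\sum_r\varsigma_r(z)W_r^2+o(1)\Big\}\le\rho^2\{S^2+o(1)\}.
\end{equation}
The same bound holds for a call to the generator of $Y$.

\medskip\noindent\textbf{Step 7. Conclusion.}
All increments $\Delta$ are $O(\rho)$. By \eqref{eq:dual}, \eqref{eq:obs} and \eqref{eq:call}, the conditional variances of the $n$ observations and the at most $\gamma n$ calls sum to at most
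\[
h^2\{e(\gamma)+\eta+O(C^{-2})+o(1)\}.
\]
Apply Lemma~\ref{lem:mart}, then let $C\to\infty$ and $\eta\to0$. \eop

\subsection{Proof of Corollary~\ref{cor}}

The alternatives in both lower bounds have exact generators. They are therefore local alternatives for every admissible $\kappa$.

For (a), choose $\kappa_x=\kappa_y\in(1/4,1/2-\nu]$. This pair is admissible and has $I_x=I_y=0$. A doubly robust test is valid for it, so Theorems~\ref{thm1} and~\ref{thm2} bound its power. Conversely, the tests for $I_x=I_y=0$ do not depend on $\kappa$, and Lemma~\ref{lem:test} applies to them for every admissible $\kappa$.

For (b), row 2 of Theorem~\ref{thm1} with $\kappa=(2/5,1/5)$ shows that one minus the envelope is at least $\beta$. For the other direction, run Algorithm~\ref{alg} with $(a_0-\bar a)^\top b_0$ and with $a_0^\top(b_0-\bar b)$. Use $r_x=r_y=n^{-1/4}$ in both checks, and reject when both tests reject.

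For any admissible $\kappa$, at least one generator is precise. The corresponding test is $\kappa$-valid by Lemma~\ref{lem:test}, since the thresholds used here make its check at least as strict. The combined test is thus doubly robust. Under the stated alternatives, both generators are precise and $r_x=r_y=n^{-1/4}$, so the lemma gives the power of both tests. Each has limiting type-II error tending to $\beta$ as $f\to g$. A union bound gives $2\beta$. \eop

\end{document}
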